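\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}

\title[The Invariance Principle for Rating Systems]{A Cauchy--Schwarz Proof of the Invariance Principle for a Gaussian Mean-Field Rating and Matchmaking System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A platform that rates players chooses an update gain, a rating scale, and how closely to match opponents.
In a linear-Gaussian mean-field model with positive skill persistence, Nozawa showed that a unique gain and scale maximize the next-period correlation between skill and rating, provided the current correlation lies in $(0,1)$ and the matching intensity lies in $[0,1)$.
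Neither the maximizer nor the maximum depends on that intensity.
We give a short proof of this theorem directly from the model.
Up to the persistence factor, the next-period correlation is the component of a fixed vector in $\mathbb R^3$ along a vector determined by the controls.
The Cauchy--Schwarz inequality gives the maximum, and its equality case gives the optimal controls and their uniqueness.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Competitive platforms use ratings both to track skills that change over time and to choose opponents.
It is natural to ask whether the second use affects the first: does pairing players of similar rating change how quickly their skills are learned?

Nozawa \cite{Nozawa2025} studies this question in a linear-Gaussian mean-field model.
The controls are an update gain $K$, a rating scale $\sigma$ and a matching intensity $\eta$.
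The state is the \emph{accuracy} $r$, the correlation between skill and rating.
The main result is an \emph{invariance principle} \cite[Theorem~3.3]{Nozawa2025}.
For $r\in(0,1)$, $\eta\in[0,1)$ and positive skill persistence, exactly one pair $(K,\sigma)\in(0,\infty)^2$ maximizes the next accuracy, and both this pair and the maximum are independent of $\eta$.

The original proof \cite[Appendices~A.4 and~A.5]{Nozawa2025} expands the covariances and writes the squared next accuracy as a ratio of quadratics in $K$.
It finds the critical points and evaluates the maximum over $K$.
It then reduces this envelope to a fractional-linear function of $(\sigma-r)^2$ and differentiates again.
We know of no other earlier proof.

Here we write the updated rating in terms of three independent variables: the player's standardized rating, the randomness in the choice of opponent, and the unpredictable part of the outcome.
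One application of Cauchy--Schwarz then optimizes both controls at once, with no derivative or envelope to compute.
The argument also explains the optimal scale.
The randomness in the choice of opponent says nothing about the player's skill, and it drops out of the update exactly when $\sigma=r$.

The whole proof consists of Lemma~\ref{lem:transition} and the two steps following Theorem~\ref{thm:invariance}.
Appendix~\ref{app:formula} checks that our transition map is the one printed in \cite{Nozawa2025}.
No result of that paper is assumed.

\subsection{Related Literature}
The model comes from the kinetic theory of ratings, and the method from least-squares prediction.

\subsubsection*{Population models of ratings.}
Kinetic descriptions of the Elo system \cite{Elo1978} are developed in \cite{JabinJunca2015,During2019}.
The controlled model used here, the invariance principle and its dynamic consequences are due to Nozawa \cite{Nozawa2025}.
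So is the representation of the opponent by Gaussian regression, which we apply to both players.
The later paper \cite{Nozawa2026} treats a different question, the spread of Elo ratings under rating-based matching in a finite population with fixed skills.

\subsubsection*{Ratings as filters.}
Glickman \cite{Glickman1999} derives rating updates by approximate Bayesian filtering.
Ingram \cite{Ingram2021} and Szczecinski and Tihon \cite{SzczecinskiTihon2023} relate Elo to the Kalman filter, and \cite{Nozawa2025} itself calls the optimal gain a Kalman gain.
Szczecinski \cite{Szczecinski2026} shows how estimation noise changes the scale at which Elo ratings should be used for prediction.

\subsubsection*{Projection and correlation.}
Our tools are classical.
Splitting an observation into a predictable part and an orthogonal innovation is the method of Kalman \cite{Kalman1960} and Kailath \cite{Kailath1968}.
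That a regression has the largest correlation with its target, by Cauchy--Schwarz, is the basic property of the multiple correlation coefficient \cite[Section~4g]{Rao1973}.
What we add is the observation that the joint choice of gain and scale is an instance of this fact, and that its equality case determines both controls.

\subsection{Summary of Contributions}
All statements concern the Gaussian mean-field model.
We do not study the passage from a finite population to that model.

\begin{itemize}
\item \textbf{A short proof of the invariance principle.}
We prove all of \cite[Theorem~3.3]{Nozawa2025}: existence and uniqueness of the maximizer, its explicit form, the optimal value, and independence of $\eta$ (Theorem~\ref{thm:invariance}).
We state explicitly that persistence is positive, since uniqueness is false otherwise (Remark~\ref{rem:boundary}).

\item \textbf{The dynamic consequences.}
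For completeness, we also derive the ceiling on long-run accuracy when persistence lies in $(0,1)$ (Proposition~\ref{prop:map}), and the separation of filtering from matching under the convex sorting costs of \cite{Nozawa2025} (Corollary~\ref{cor:separation}).
These proofs use no differentiation either.
\end{itemize}

\section{The Model and Its Mean-Field Dynamics}
\label{sec:model}

Throughout, the skill persistence $\lambda\in(0,1]$ and the outcome noise variance $\beta^2\ge0$ are fixed.
We describe one period of the model of \cite[Section~2 and Appendix~A.1]{Nozawa2025} and omit the time index.

\subsection{Dynamics of a Typical Player}

\paragraph{Scaling and Matching.}
The skill $\rho$ and rating $X$ of a typical player are jointly Gaussian and centered, with $\Var(\rho)=1$ and correlation $r\in(-1,1)$.
The platform scales ratings to have standard deviation $\sigma>0$.
Given $(\rho,X)$, the opponent's rating $X'$ has law $\mathcal N(\eta X,(1-\eta^2)\sigma^2)$, where $\eta\in[0,1)$.
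The opponent's skill $\rho'$ is then drawn from the population law of skill given the rating $X'$.
Equivalently, with $v:=1-r^2$,
\begin{equation}
\label{eq:pair}
\begin{gathered}
X=\sigma U,\qquad \rho=rU+e,\qquad X'=\sigma U',\qquad \rho'=rU'+e',\\
U'=\eta U+\sqrt{1-\eta^2}\,Z,
\end{gathered}
\end{equation}
where $U,Z\sim\mathcal N(0,1)$ and $e,e'\sim\mathcal N(0,v)$ are mutually independent.

\paragraph{Rating Update and Skill Drift.}
For a gain $K>0$, the match outcome, the updated rating and the next skill are
\begin{equation}
\label{eq:update}
S=\rho-\rho'+\omega,\qquad
\widetilde X=X+K\bigl(S-(X-X')\bigr),\qquad
\rho^+=\lambda\rho+\sqrt{1-\lambda^2}\,\xi.
\end{equation}
The noises $\omega\sim\mathcal N(0,\beta^2)$ and $\xi\sim\mathcal N(0,1)$ are independent of each other and of the variables in \eqref{eq:pair}.
The pair $(\rho^+,\widetilde X)$ is again centered Gaussian, with $\Var(\rho^+)=1$.
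The next period begins by multiplying $\widetilde X$ by a positive constant, which does not change correlations.
The next accuracy is therefore
\[
\Psi(r,K,\eta,\sigma):=\Corr(\rho^+,\widetilde X)=\lambda\,\Corr(\rho,\widetilde X).
\]

\subsection{Reduction to Three Coordinates}

Define the \emph{innovation} and its variance by
\[
I:=e-e'+\omega,\qquad w:=\Var(I)=2v+\beta^2>0.
\]

\begin{lemma}[Transition as an Inner Product]
\label{lem:transition}
For $r\in(-1,1)$, $\eta\in[0,1)$ and $K,\sigma>0$, put
\[
a:=\sigma+K(1-\eta)(r-\sigma),\qquad b:=K\sqrt{1-\eta^2}\,(\sigma-r).
\]
Then
\begin{equation}
\label{eq:transition}
\Psi(r,K,\eta,\sigma)=\lambda\,\frac{p\cdot q}{|q|},
\qquad\text{where}\quad
p:=\Bigl(r,\ 0,\ \frac{v}{\sqrt w}\Bigr),\quad
q:=\bigl(a,\ b,\ K\sqrt w\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:pair} and \eqref{eq:update}, $S=r(U-U')+I$, and so
\[
\widetilde X=\sigma U+K(r-\sigma)(U-U')+KI=aU+bZ+KI.
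\]
The variables $U,Z,I$ are independent.
Their variances are $1,1,w$, and their covariances with $\rho=rU+e$ are $r,0,v$.
Hence $\Var(\widetilde X)=a^2+b^2+K^2w=|q|^2>0$ and $\Cov(\rho,\widetilde X)=ra+Kv=p\cdot q$.
\end{proof}

\section{Optimal Control and Long-Run Accuracy}
\label{sec:control}

\subsection{One-Step Filtering and the Invariance Principle}

The vector $p$ does not depend on the controls, so the best the platform can do is to point $q$ along it.

\begin{theorem}[Invariance Principle; {\cite[Theorem~3.3]{Nozawa2025}}]
\label{thm:invariance}
Let $\lambda\in(0,1]$, $\beta^2\ge0$, $r\in(0,1)$ and $\eta\in[0,1)$.
The function $(K,\sigma)\mapsto\Psi(r,K,\eta,\sigma)$ has exactly one maximizer on $(0,\infty)^2$, namely
\begin{equation}
\label{eq:controls}
K^*(r)=\frac{1-r^2}{2(1-r^2)+\beta^2},\qquad \sigma^*(r)=r.
\end{equation}
The maximum is
\begin{equation}
\label{eq:Phi}
\Phi(r):=\lambda\sqrt{r^2+\frac{(1-r^2)^2}{\beta^2+2(1-r^2)}}.
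\end{equation}
In particular, neither the maximizer nor the maximum depends on $\eta$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Upper bound).}
By \eqref{eq:transition} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:bound}
|\Psi(r,K,\eta,\sigma)|\le\lambda|p|=\Phi(r).
\end{equation}
Moreover, $\Psi=\Phi(r)$ if and only if $q=cp$ for some $c>0$.

\medskip
\noindent\textbf{Step 2 (Equality).}
Suppose that $q=cp$.
The second coordinate gives $b=0$, so $\sigma=r$ because $K\sqrt{1-\eta^2}>0$.
Then $a=r>0$, so the first coordinate gives $c=1$.
The third now gives $K=v/w=K^*(r)$.
Conversely, these values of $K$ and $\sigma$ are positive and give $q=p$.
\end{proof}

\begin{remark}[Interpretation]
\label{rem:interpretation}
The intensity $\eta$ enters $q$ only through multiples of $\sigma-r$.
Thus $\sigma=r$ removes $\eta$ from the transition for every gain $K$.
At the optimum, the updated rating is $M:=rU+(v/w)I$.
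The residual $\rho-M=e-(v/w)I$ is uncorrelated with $(U,Z,I)$, and so is independent of it by joint Gaussianity.
Since $(U,Z,I)$ and $(X,X',S)$ determine each other,
\[
M=\mathbb E[\rho\mid X,X',S].
\]
The controls \eqref{eq:controls} therefore turn the linear update into the posterior mean of skill given the two ratings and the outcome.
\end{remark}

\begin{remark}[Boundary Cases]
\label{rem:boundary}
The model in \cite{Nozawa2025} also allows $\lambda=0$.
Then $\Psi\equiv0$, so uniqueness fails and the other assertions are trivial.
Step~1 is valid for every $r\in(-1,1)$.
Finally, \cite{Nozawa2025} starts the dynamics from $X=0$, with the convention $r=\sigma=0$.
In that case \eqref{eq:pair} and \eqref{eq:transition} still hold, with $U$ an auxiliary variable.
Both $p$ and $q$ lie on the positive third axis, so the next accuracy is $\Phi(0)$ for every $K>0$ and every $\eta$.
\end{remark}

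\subsection{Reduced Dynamics}

Under the controls \eqref{eq:controls}, accuracy evolves by iteration of $\Phi$.

\begin{proposition}[The Accuracy Map; cf.\ {\cite[Proposition~3.5]{Nozawa2025}}]
\label{prop:map}
The map $\Phi$ is strictly increasing on $[0,1)$ and sends this interval into $(0,\lambda)$.
If $\lambda<1$, it has a unique fixed point $r_\infty$ in $[0,1)$.
This point lies in $(0,\lambda)$, and every orbit starting in $[0,1)$ converges to it monotonically.
\end{proposition}

\begin{proof}
Since $v=1-r^2$ is positive and strictly decreasing on $[0,1)$, the first assertion follows from $\Phi(0)>0$ and
\[
\frac{\Phi(r)^2}{\lambda^2}=1-v+\frac{v^2}{2v+\beta^2}
=1-\Bigl(\frac1v+\frac1{v+\beta^2}\Bigr)^{-1}.
\]
Let $\lambda<1$.
The continuous function
\[
\Phi(r)^2-r^2=\frac{\lambda^2v}{2+\beta^2/v}-(1-\lambda^2)r^2
\]
is strictly decreasing in $r$, positive at $0$ and negative near $1$.
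It has a unique zero $r_\infty$, and $r_\infty=\Phi(r_\infty)\in(0,\lambda)$.
For $r<r_\infty$ we have $r<\Phi(r)<r_\infty$, and for $r>r_\infty$ both inequalities are reversed.
Every orbit is thus monotone and converges in $[0,1)$.
By continuity its limit is $r_\infty$.
\end{proof}

\subsection{Optimal Control Strategy}

Let the sorting cost $C:[0,1)\to[0,\infty)$ be convex and nondecreasing, with $C(0)=0$ and $C(\eta)\to\infty$ as $\eta\uparrow1$.
Such a function is continuous, so
\[
V(r):=\max_{\eta\in[0,1)}\{\eta r^2-C(\eta)\}
\]
is attained.
Fix $r_0\in[0,1)$ and a discount factor $\delta\in(0,1)$.
A \emph{policy} is a sequence of controls $K_t>0$, $\sigma_t>0$ and $\eta_t\in[0,1)$, except that $\sigma_0=0$ when $r_0=0$.
Its welfare is
\[
J=\sum_{t\ge0}\delta^t\bigl[\eta_tr_t^2-C(\eta_t)\bigr],
\qquad r_{t+1}=\Psi(r_t,K_t,\eta_t,\sigma_t).
\]

\begin{corollary}[Separation; cf.\ {\cite[Corollary~3.9]{Nozawa2025}}]
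\label{cor:separation}
Under these assumptions, $J$ is maximized by choosing in each period $K_t=K^*(r_t)$, $\sigma_t=r_t$, and any $\eta_t$ that attains $V(r_t)$.
\end{corollary}

\begin{proof}
Put $\bar r_0=r_0$ and $\bar r_{t+1}=\Phi(\bar r_t)$.
Under any policy, \eqref{eq:bound} and Remark~\ref{rem:boundary} give $|r_{t+1}|\le\Phi(|r_t|)$ whenever $|r_t|<1$.
By Proposition~\ref{prop:map} and induction, $|r_t|\le\bar r_t<1$ for all $t$.
Hence
\[
\eta_tr_t^2-C(\eta_t)\le\eta_t\bar r_t^{\,2}-C(\eta_t)\le V(\bar r_t).
\]
The stated policy has $r_t=\bar r_t$ by Theorem~\ref{thm:invariance}, using Remark~\ref{rem:boundary} for the first step if $r_0=0$.
It therefore attains this bound in every period.
\end{proof}

This comparison is the one used in \cite{Nozawa2025}.
The absolute value in \eqref{eq:bound} lets it cover policies that drive the correlation below zero.

\section{Conclusion}
\label{sec:conclusion}

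In the Gaussian mean-field model, the invariance principle is the equality case of Cauchy--Schwarz in $\mathbb R^3$.
The optimal scale removes the matching noise from the update, and the optimal gain gives the innovation its regression weight.
The resulting accuracy is $\lambda$ times the length of a vector in which the matching intensity does not appear.

\appendix

\section{Agreement with the Explicit Transition Formula}
\label{app:formula}

In \cite[Theorem~2.3]{Nozawa2025}, the correlation $\Psi$ is written as $\lambda$ times an explicit numerator divided by $\sqrt{\Lambda^2}$.
Our proof does not need these expressions.
We recover them for a reader who takes that formula as the definition of $\Psi$.
The numerator is
\[
p\cdot q=r\sigma+K(1-\eta)r(r-\sigma)+K(1-r^2)
=r\sigma\bigl(1-K(1-\eta)\bigr)+K(1-\eta r^2).
\]
Using $(1-\eta)^2+(1-\eta^2)=2(1-\eta)$, we also obtain
\begin{align*}
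|q|^2
&=\sigma^2+2K(1-\eta)\sigma(r-\sigma)+2K^2(1-\eta)(r-\sigma)^2+K^2(\beta^2+2-2r^2)\\
&=\sigma^2\bigl[(1-K)^2+K^2+2K(1-K)\eta\bigr]+K^2\bigl[\beta^2+2(1-\eta r^2)\bigr]\\
&\qquad+2K(1-K)(1-\eta)r\sigma-2K^2(1-\eta)r\sigma.
\end{align*}
These are the numerator in equation~(9) and the variance $\Lambda^2$ in equation~(10) of \cite{Nozawa2025}.

\begin{thebibliography}{99}

\bibitem{Nozawa2025}
W.~Nozawa, Mean-field analysis and optimal control of a dynamic rating and matchmaking system, preprint, 2025, arXiv:2512.22038.

\bibitem{Elo1978}
A.~E.~Elo, \emph{The Rating of Chessplayers, Past and Present}, Arco, New York, 1978.

\bibitem{JabinJunca2015}
P.-E.~Jabin and S.~Junca, A continuous model for ratings, \emph{SIAM J. Appl. Math.}, \textbf{75} (2015), 420--442.

\bibitem{During2019}
B.~D\"uring, M.~Torregrossa and M.-T.~Wolfram, Boltzmann and Fokker--Planck equations modelling the Elo rating system with learning effects, \emph{J. Nonlinear Sci.}, \textbf{29} (2019), 1095--1128.

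\bibitem{Nozawa2026}
W.~Nozawa, Variance scaling of Elo ratings under rating-based matching, preprint, 2026, arXiv:2612.36369.

\bibitem{Glickman1999}
M.~E.~Glickman, Parameter estimation in large dynamic paired comparison experiments, \emph{J. R. Stat. Soc. Ser. C}, \textbf{48} (1999), 377--394.

\bibitem{Ingram2021}
M.~Ingram, How to extend Elo: a Bayesian perspective, \emph{J. Quant. Anal. Sports}, \textbf{17} (2021), doi:10.1515/jqas-2020-0066.

\bibitem{SzczecinskiTihon2023}
L.~Szczecinski and R.~Tihon, Simplified Kalman filter for on-line rating: one-fits-all approach, \emph{J. Quant. Anal. Sports}, \textbf{19} (2023), doi:10.1515/jqas-2021-0061; arXiv:2104.14012.

\bibitem{Szczecinski2026}
L.~Szczecinski, New insights into Elo algorithm for practitioners and statisticians, preprint, 2026, arXiv:2604.03840.

\bibitem{Kalman1960}
R.~E.~Kalman, A new approach to linear filtering and prediction problems, \emph{J. Basic Eng.}, \textbf{82} (1960), 35--45.

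\bibitem{Kailath1968}
T.~Kailath, An innovations approach to least-squares estimation, Part~I: Linear filtering in additive white noise, \emph{IEEE Trans. Automat. Control}, \textbf{13} (1968), 646--655.

\bibitem{Rao1973}
C.~R.~Rao, \emph{Linear Statistical Inference and Its Applications}, 2nd edition, Wiley, New York, 1973.

\end{thebibliography}

\end{document}
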